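# Augmenting Local Edge-Connectivity over the Entire Range: the Price of Nested Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** Nagamochi and Ibaraki showed that the optimal ways of making a weighted undirected graph $k$-edge-connected can be chosen nested over the entire range of $k$. We ask how much nestedness costs when each pair of vertices has its own demand and the demands grow in an arbitrary way, known in advance. Weight may be added to any pair, and the total added weight is to be minimized. For real weights, $n$ vertices and $T$ stages, the best factor that can be guaranteed at all stages is exactly $2-2/\min\{n,T+1\}$. The factor can approach 2 even when one fixed demand is multiplied by $k$. On the other hand, if no demand exceeds $K$, then real nested solutions exist within $3K/2$ of the optimum at every stage, and this order is best possible. For a connected graph with integer weights and integer demands at most $K$, integer nested solutions exist within $12K^2+9K$ of the optimum, whatever $n$ and $T$ are. For disconnected graphs the integer error can be $\Omega(\sqrt n)$ with $K=2$.

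## 1 Introduction

Let $G=(V,E,c_G)$ be an undirected graph on $n\ge 2$ vertices whose edges have nonnegative real weights. For $X\subseteq V$, we write $d_G(X)$ for the weight of the edges between $X$ and $V-X$. The local edge-connectivity $\lambda_G(u,v)$ is the least $d_G(X)$ over the sets $X$ separating $u$ and $v$. A *demand* $r$ assigns a nonnegative real to each pair of vertices, and $G$ *meets* $r$ if $\lambda_G(u,v)\ge r(u,v)$ for all pairs. An *augmentation* $x$ assigns a nonnegative weight to each pair, and $|x|$ is its total weight. Let $\Lambda_G(r)$ be the least $|x|$ such that $G+x$ meets $r$.

A *schedule* is a sequence of demands $r_1\le\cdots\le r_T$. A *plan* for it is a sequence of augmentations $x_1\le\cdots\le x_T$ such that $G+x_t$ meets $r_t$ for every $t$. Thus a plan never removes weight that it has added.

For example, let $G$ be the triangle with $c_G(v_0,v_1)=2$ and $c_G(v_0,v_2)=c_G(v_1,v_2)=1$. Let $r_1$ ask for connectivity 4 between $v_0$ and $v_1$, and let $r_2$ ask for 4 between all pairs. The only optimal solution for $r_1$ adds 1 to $(v_0,v_1)$. The only optimal solution for $r_2$ adds 1 to each of the other two pairs. Hence no plan is optimal at both stages.

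The uniform case $r\equiv k$ is well understood. Watanabe and Nakamura [12] solved its integer version in polynomial time. Cen, Li and Panigrahi [4] gave a randomized near-linear time algorithm for polynomially bounded weights. Naor, Gusfield and Martel [11] found integer optimal solutions that are nested over all $k$, and Benczúr [2] divided such a sequence into $O(n)$ groups of similar steps. For real weights, Nagamochi and Ibaraki [10] described nested optimal solutions over the entire range by $O(n\log n)$ cycles.

For a single arbitrary demand, Frank [6] gave a polynomial algorithm based on Mader's splitting theorem [9]. The work closest to ours is by Cheng and Jordán [5]. They used Frank's method to obtain nested optimal solutions for certain non-uniform schedules, and gave counterexamples to several further extensions. These results concern whether a plan without loss exists. For general schedules, we know of no earlier bound on the loss other than a factor 2 that follows directly from Frank's method (see Section 2).

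This paper determines the loss. The first result gives the exact factor.

**Theorem 1** *Let $\nu=\min\{n,T+1\}$.*

(i) *Every schedule of length $T$ on an $n$-vertex graph has a plan with $|x_t|\le(2-2/\nu)\Lambda_G(r_t)$ for all $t$.*

(ii) *For all $n\ge2$ and $T\ge1$, there is an instance in which no plan attains a smaller factor. Its demands ask for one fixed connectivity within a growing set of terminals.*

(iii) *For all $T\ge 1$ and $\varepsilon>0$, there are a tree $G$, a demand $r$ and reals $k_1<\cdots<k_T$ such that no plan for $k_1r,\ldots,k_Tr$ attains the factor $2-2/(T+1)-\varepsilon$.* □

So for the family $kr$, $k\ge0$, no constant factor below 2 can be guaranteed, whereas the factor is 1 when $r$ is uniform. The next two results show that a large factor can occur only when the optimum is small in terms of the largest demand. The nested structure of [10, 11] survives for every schedule, up to an error independent of $n$ and $T$.

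**Theorem 2** *If all demands are at most $K$, then there is a plan with $|x_t|\le\Lambda_G(r_t)+3K/2$ for all $t$. For no $K>0$ can $3K/2$ be replaced by a number less than $K/8$.* □

**Theorem 3** *Let $G$ be connected with integer weights, and let all demands be integers at most $K$. Then there is an integer plan with*
$$|x_t|\le\Lambda_G(r_t)+12K^2+9K\qquad\text{for all }t.$$
*Connectedness cannot be dropped: the edgeless graph has a schedule with $K=2$ for which every integer plan exceeds the integer optimum by at least $\sqrt{n-1}-1$ at some stage.* □

We prove Theorem 1 in Section 3, and Theorems 2 and 3 in Section 4.

## 2 Preliminaries

We regard an augmentation $x$ as a graph, and write $x[X]$ for its weight inside $X$. Loops are allowed during the proofs. A loop counts twice in the weighted degree $\deg_x$ and crosses no cut, so it can be discarded at the end.

A *star* is a function $w:V\to\mathbf R^+$, and $w(X)=\sum_{v\in X}w(v)$. For a graph $H$ on $V$, let $H\oplus w$ be $H$ with a new vertex $s$ joined to each $v$ by an edge of weight $w(v)$.

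The *deficiency function* of $H$ and a demand $r$ is
$$p(X)=\max\{r(u,v)\mid u\in X,\ v\in V-X\}-d_H(X),$$
with $p(\emptyset)=p(V)=0$. Then $H+x$ meets $r$ if and only if $d_x\ge p$. Also, $H\oplus w$ meets $r$ on $V$ if and only if $w(X)\ge p(X)$ for all $X\subseteq V$, in which case we say that $w$ *covers* $p$. Note that $p-d_x$ is the deficiency function of $H+x$ and $r$.

Clearly $p(X)=p(V-X)$. It is known [6] that any $X,Y\subseteq V$ satisfy at least one of
$$p(X)+p(Y)\le p(X\cap Y)+p(X\cup Y),\tag{1}$$
$$p(X)+p(Y)\le p(X-Y)+p(Y-X).\tag{2}$$
For a cover $w$ of $p$, a set $X$ is *tight* if $w(X)=p(X)$.

**Lemma 1** *Every tight set $X$ satisfies $w(X)\le w(V-X)$. If $X$ and $Y$ are tight, then either $X\cup Y$ is tight, or $X-Y$ and $Y-X$ are tight and $w(X\cap Y)=0$. In particular, a vertex $v$ with $w(v)>0$ lies in at most one maximal tight set.*

**Proof:** We have $w(X)=p(V-X)\le w(V-X)$. Inequality (1) gives the first alternative and (2) gives the second, since $w$ is additive and covers $p$. □

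From now on, $p_t$ denotes the deficiency function of $G$ and $r_t$. The following stars take the place of the totally optimal ranged graph of [10]. The argument is Frank's [6], applied from the last stage backwards (see also [5]).

**Lemma 2** *There are stars $w_1\le\cdots\le w_T$ such that $w_t$ covers $p_t$ and $w_t(V)\le2\Lambda_G(r_t)$. They can be chosen integer if $G$ and the demands are integer.*

**Proof:** Let $w_{T+1}$ be constantly equal to the largest demand. For $t=T,\ldots,1$, let $w_t\le w_{t+1}$ be a minimal cover of $p_t$. In the integer case, take it minimal among integer covers.

Every vertex in the support of $w_t$ lies in a tight set. Choose tight sets $X_1,\ldots,X_q$ whose union contains the support, with $\sum|X_i|$ minimum. They are disjoint by Lemma 1. If $G+x$ meets $r_t$, then $w_t(V)=\sum p_t(X_i)\le\sum d_x(X_i)\le2|x|$. □

Identifying $s$ with a fixed vertex of $V$ turns these stars into a plan of factor 2. To do better we have to split off edges at $s$. The difficulty is that a splitting made for one stage remains in place at all later stages.

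## 3 The Best Factor for $T$ Stages

### 3.1 Splitting for all stages at once

There may be no pair of edges at $s$ whose splitting suits every stage. We therefore remove weight from up to $T+1$ edges at a time. The counting resembles Bohnenblust's proof [3] that the Jung constant of a $T$-dimensional normed space is at most $2T/(T+1)$.

**Lemma 3** *Let $p'_1,\ldots,p'_T$ be deficiency functions. Let $0=w_0\le w_1\le\cdots\le w_T\ne0$ be stars such that $w_t$ covers $p'_t$. Then there are stars $0=y_0\le y_1\le\cdots\le y_T\neq0$ such that*

(a) *$y_t(v)>y_{t-1}(v)$ only if $w_t(v)>w_{t-1}(v)$;*

(b) *$y_t(X)\le y_t(V-X)$ whenever $X$ is tight for $w_t$ and $p'_t$;*

(c) *$y_T$ is positive on at most $T+1$ vertices.*

**Proof:** Introduce a variable $\eta(v,t)\ge0$ for each $(v,t)$ with $w_t(v)>w_{t-1}(v)$, and put $y_t(v)=\sum_{\tau\le t}\eta(v,\tau)$. Consider the polytope given by $\sum\eta=1$ and the inequalities (b) for the maximal tight sets of each stage. These inequalities imply (b) for all tight sets. By Lemma 1, the polytope contains a multiple of the vector of increments of $w$.

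Let $\eta$ be a vertex of the polytope and let $S$ be its support. We claim that, on the coordinates in $S$, the inequalities of stage $t$ that hold with equality have rank at most one.

If $y_t=0$, they vanish identically on these coordinates. Otherwise, suppose that equality holds for two distinct maximal tight sets $X$ and $X'$. The support of $y_t$ lies in that of $w_t$, so $X$ and $X'$ are disjoint on it by Lemma 1. Each carries half of $y_t(V)$, and hence they partition this support. The two equations are therefore the same up to sign on $S$, which proves the claim.

Counting the equation $\sum\eta=1$, we obtain $|S|\le T+1$. This gives (c). □

**Proof of Theorem 1(i):** Let $w^*_t$ be the stars of Lemma 2 and put $\gamma=1-1/\nu$. Consider all pairs of a nondecreasing sequence of augmentations $(x_t)$ and a nondecreasing sequence of stars $(w_t)$ such that, for every $t$,
$$w_t\text{ covers }p_t-d_{x_t},\qquad |x_t|+\gamma w_t(V)\le\gamma w^*_t(V).\tag{3}$$
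They form a compact set, which contains the pair $x=0$, $w=w^*$. Choose a pair minimizing $w_T(V)$. If $w_T=0$, then $(x_t)$ is a plan with $|x_t|\le2\gamma\Lambda_G(r_t)$, as required.

Assume $w_T\ne0$, and apply Lemma 3 with $p'_t=p_t-d_{x_t}$. Let $U$ be the support of $y_T$, so that $|U|\le\nu$. For distinct $u,v\in U$, put
$$z_t(u,v)=\frac{y_t(u)+y_t(v)}{|U|}.$$
The sequence $(z_t)$ is nondecreasing, and $|z_t|=(1-1/|U|)\,y_t(V)\le\gamma y_t(V)$. For a set $X$ that is tight at stage $t$, (b) gives
$$d_{z_t}(X)=\frac{|U-X|\,y_t(X)+|U\cap X|\,y_t(V-X)}{|U|}\ge y_t(X).$$
Hence $x_t+\varepsilon z_t$ and $w_t-\varepsilon y_t$ satisfy (3) for small $\varepsilon>0$. By (a), the new stars are still nonnegative and nondecreasing. This contradicts the choice of $w_T$. □

The bound also holds over an infinite range, with $\nu=n$. Each $x_t$ is confined to a compact set, and the constraints involving any finitely many stages can be satisfied, so Tychonoff's theorem applies. In particular, the entire family $kr$, $k\ge0$, has a plan of factor $2-2/n$.

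### 3.2 Lower bounds

Put $\omega_0=1$ and $\omega_t=2^{t-1}$ for $t\ge1$, so that $\omega_0+\cdots+\omega_{t-1}=\omega_t$. In our instances, the weight that is most useful at one stage lies inside a deficient set of the next.

**Lemma 4** *For $t=1,\ldots,T$, let $A_t$ and $B_t$ be disjoint sets with $p_t(A_t)\ge\omega_t$ and $p_t(B_t)\ge\omega_t$. Suppose that $A_t\cup B_t\subseteq A_{t+1}$ for $t<T$. If a plan satisfies $|x_t|\le\alpha\omega_t$ for all $t$, then $\alpha\ge2T/(T+1)$.*

**Proof:** Let $I_t=x_t[A_t\cup B_t]$ and $I_0=0$. Comparing the contribution of each edge, and using $x_t\ge x_{t-1}$, we get
$$|x_t|+I_t\ \ge\ 2x_t[A_t]+d_{x_t}(A_t)+d_{x_t}(B_t)\ \ge\ 2I_{t-1}+2\omega_t.\tag{4}$$
Dividing by $\omega_t$ gives $\alpha+I_t/\omega_t\ge I_{t-1}/\omega_{t-1}+2$. Summing over $t$ gives $T\alpha+I_T/\omega_T\ge2T$. Finally, $I_T\le|x_T|\le\alpha\omega_T$. □

For vertices $v_0,\ldots,v_T$, let $F_t$ be the augmentation that joins $v_t$ to each $v_i$, $i<t$, with weight $\omega_i$. Then $|F_t|=\omega_t$.

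**Proof of Theorem 1(ii):** We may assume $n=T+1$, since isolated vertices and repeated stages can be added without affecting the argument. Let
$$G=\sum_{j=1}^T2^{T-j}F_j,\qquad K=2^T.$$
Let $r_t$ be $K$ on the pairs of $\{v_0,\ldots,v_t\}$ and 0 elsewhere. Note that $\sum_{j\ge t}2^{T-j}=K/\omega_t-1$ for $t\ge1$.

Put $A_t=\{v_0,\ldots,v_{t-1}\}$ and $B_t=\{v_t\}$. Each of these cuts has size $\omega_t$ in $F_j$ for $j\ge t$, and size 0 for $j<t$. Hence both have size $K-\omega_t$ in $G$, and $p_t(A_t)=p_t(B_t)=\omega_t$.

We show that $G+F_t$ meets $r_t$. Let $X$ contain $v_0$, let $j$ be the least index with $v_j\notin X$, and suppose $j\le t$. For every $l\ge j$, the cut $X$ has size at least $\omega_j$ in $F_l$. Indeed, if $v_l\notin X$, it is crossed by the edges from $A_j$ to $v_l$, and otherwise it is crossed by $(v_j,v_l)$. These $F_l$ have total coefficient $K/\omega_j$ in $G+F_t$, so the cut has size at least $K$.

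Thus $\Lambda_G(r_t)=\omega_t$, and Lemma 4 applies. □

For $T=2$ this is the triangle of Section 1. There (4) gives $|x_1|+I_1\ge2$ and $|x_2|\ge I_1+2$. Hence $|x_1|+|x_2|\ge4$, while the two optima sum to 3. Some stage therefore has error at least $1/2=K/8$. Scaling the instance proves the second statement of Theorem 2.

**Proof of Theorem 1(iii):** Fix $0<\theta\le1/2$. Put $\beta=1/(1-\theta)$ and $k_t=1+\theta+\cdots+\theta^t$ for $t\ge0$. Take vertices $a_1,\ldots,a_{T+1},b_1,\ldots,b_T$. Let $r(a_t,b_t)=\omega_t/\theta^t$, and let all other demands be 0. The tree $G$ has edges $(a_t,a_{t+1})$ and $(b_t,a_{t+1})$, both of weight
$$c_t=k_{t-1}r(a_t,b_t)\ge\beta\omega_t.$$
The quantity $k_tr(a_j,b_j)-c_j$ is at most 0 for $j>t$, equals $\omega_j$ for $j=t$, and is at most $\beta\omega_j$ for $j<t$. Therefore the sets $A_t=\{a_1,\ldots,a_t,b_1,\ldots,b_{t-1}\}$ and $B_t=\{b_t\}$, which have cut size $c_t$, satisfy the hypothesis of Lemma 4.

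Put $v_0=a_1$ and $v_i=b_i$ for $i\geq 1$. We claim that $G+\beta F_t$ meets $k_tr$. The path $a_j,a_{j+1},b_j$ carries a flow of value $c_j$, which suffices for $j>t$. For $j\le t$, send a further $\beta\omega_j$ as follows.

1. Send $\beta\omega_i$ from $a_j$ to $v_i$ inside $G[A_j]$, for each $i<j$. An edge of weight $c_i$ carries $\beta\omega_i\le c_i$.
2. Continue from these vertices to $v_t$ along the new edges.
3. If $j<t$, continue along the new edge $(v_t,v_j)$, which has weight $\beta\omega_j$.

Thus $\Lambda_G(k_tr)\le\beta\omega_t$. By Lemma 4, every plan has factor at least $(1-\theta)\,2T/(T+1)$. Taking $\theta$ small completes the proof. □

## 4 Plans with Additive Error

Let $K>0$ be an upper bound on the demands. We process the stars of Lemma 2 in batches. Each batch is split off completely, with the help of part of the next batch, in a way that harms no later stage.

### 4.1 Safe splitting

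For a graph $H$ and a star $w$ on $V$, let $\kappa(H,w)$ be the demand $(u,v)\mapsto\min\{K,\lambda_{H\oplus w}(u,v)\}$. For $v\in V$ and $X\subseteq V$, put
$$f(X)=d_H(X)+w(X),\qquad \rho(v)=\min\{K,\lambda_{H\oplus w}(v,s)\},\qquad \rho(X)=\max_{v\in X}\rho(v),$$
with $\rho(\emptyset)=0$.

A *splitting* of $(H,w)$ is an augmentation $z$ with $\deg_z\le w$. Its result is $(H+z,\,w-\deg_z)$, in which $f$ becomes $f'(X)=f(X)-2z[X]$. We call $z$ *safe* if $f'(X)\ge\rho(X)$ for all $X\subseteq V$, that is, if it leaves $\rho$ unchanged. A succession of safe splittings is safe.

The next lemma shows that this one condition protects all future demands. It plays the role that Lemma 5 of [10] plays for a uniform target.

**Lemma 5** *If $z$ is a safe splitting of $(H,w)$, then every star $y$ satisfies*
$$\kappa(H+z,\ w-\deg_z+\,y)\ \ge\ \kappa(H,\ w+y).$$

**Proof:** Let $X\subseteq V$, $u\in X$ and $v\in V-X$. We must show that $f'(X)+y(X)\ge\kappa(H,w+y)(u,v)$. This is clear if $\rho(u)=K$.

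Otherwise, choose $Z\subseteq V$ with $u\in Z$ and $f(Z)=\rho(u)$. Safety gives $z[Z]=0$ and $f'(X\cup Z)\ge\rho(u)=f'(Z)$. By submodularity,
$$f'(X)\ge f'(X\cap Z)+f'(X\cup Z)-f'(Z)\ge f'(X\cap Z)=f(X\cap Z).$$
Hence $f'(X)+y(X)\ge f(X\cap Z)+y(X\cap Z)$. The right side is the size of a cut of $H\oplus(w+y)$ that separates $u$ and $v$. □

### 4.2 From rounds to a plan

**Definition 1** *Let $w$ and $y$ be stars with $w(V)=P$ and $y(V)=2P$. A* round of size $P$ *for $(H,w,y)$ is a safe splitting $z$ of $(H,w+y)$ such that $|z|=P$ and $H+z$ meets $\kappa(H,w)$.* □

A round thus replaces the old star $w$ by edges inside $V$, and leaves a star of total weight $P$.

**Lemma 6** *Let $P>0$, and suppose that a round of size $P$ exists for all $H\ge G$ and all $w,y$ as in Definition 1. Then there is a plan with $|x_t|\le\Lambda_G(r_t)+3P/2$ for all $t$. The same holds when $P$ and all weights, demands, stars, rounds and plans are integer.*

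**Proof:** Take the stars $w_t$ of Lemma 2. Interpolate between $0,w_1,\ldots,w_T$, and continue arbitrarily beyond $w_T$. This gives stars $\bar w_0\le\bar w_1\le\cdots$ such that $\bar w_j(V)=(2j+1)P$, and $w_t\le\bar w_j$ whenever $w_t(V)\le(2j+1)P$. In the integer case, interpolate one unit at a time.

Start with $H_0=G$ and $h_0=\bar w_0$. For $j=0,1,\ldots$, put $y_j=\bar w_{j+1}-\bar w_j$, take a round $z_j$ for $(H_j,h_j,y_j)$, and set
$$H_{j+1}=H_j+z_j,\qquad h_{j+1}=h_j+y_j-\deg_{z_j}.$$
Then $h_{j+1}(V)=P$. By Lemma 5 and induction,
$$\kappa(H_j,h_j+y)\ge\kappa(G,\bar w_j+y)\quad\text{for every star }y.\tag{5}$$

For a stage $t$, let $j\ge0$ be least with $w_t(V)\le(2j+1)P$, and put $x_t=z_0+\cdots+z_j$. These augmentations are nested. The graph $G+x_t=H_{j+1}$ meets $\kappa(H_j,h_j)$, which is at least $\kappa(G,\bar w_j)\ge r_t$ by (5). Finally, $(2j-1)P<w_t(V)\le2\Lambda_G(r_t)$, so
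$$|x_t|=(j+1)P<\Lambda_G(r_t)+3P/2.\qquad\square$$

### 4.3 Real weights

A round has to satisfy two conditions at once. We use a real-weighted counterpart of Jordán's simultaneous splitting theorem for two graphs [7].

**Lemma 7** *If a star $h$ covers two deficiency functions $p$ and $p'$, then some $z$ with $\deg_z=h$ satisfies $d_z\ge p$ and $d_z\ge p'$.*

**Proof:** Choose $z$ with $|z|$ maximum such that $h'=h-\deg_z$ is nonnegative and covers both $p-d_z$ and $p'-d_z$. Suppose $h'(u)>0$. Let $X$ and $X'$ be the maximal tight sets containing $u$ for these two functions, taking $\emptyset$ where there is none.

By Lemma 1, each carries at most half of the total weight of $h'$. If both are nonempty, they share $u$. Hence some $v\notin X\cup X'$ has $h'(v)>0$. No tight set contains both $u$ and $v$, so $z(u,v)$ can be increased slightly. This is a contradiction. □

**Lemma 8** *For real weights, a round of size $K$ always exists.*

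**Proof:** Let $w(V)=K$ and $y(V)=2K$, and let $\rho$ be defined for $(H,w+y)$. Add a vertex $s'$ to the ground set. Put $h=w+y/2$ on $V$ and $h(s')=0$.

Let $p$ be the deficiency function of $H$ and $\kappa(H,w)$, where $s'$ is isolated and has no demand. It is covered by $w$, and hence by $h$.

For $p'$, take the graph obtained from $H$ by joining $s'$ to each $v$ with weight $y(v)/2$. Take the demand $\rho(v)$ on each pair $(v,s')$ and 0 elsewhere. For $X\subseteq V$, both $X$ and its complement have deficiency
$$p'(X)=\rho(X)-d_H(X)-y(X)/2.$$
The definition of $\rho$ gives $h(X)\ge p'(X)$. For the complement,
$$h(V-X)\ge y(V-X)/2=K-y(X)/2\ge p'(X).$$
Thus $h$ covers $p'$ as well.

Lemma 7 yields an augmentation $z$ on $V$ with $|z|=h(V)/2=K$. The inequality $d_z\ge p$ says that $H+z$ meets $\kappa(H,w)$. The remaining star is $y/2$, so $d_z\ge p'$ says that $z$ is safe. □

Lemmas 6 and 8 complete the proof of Theorem 2.

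### 4.4 Integer weights

We now regard graphs as multigraphs and an integer star as a multiset of *units* placed on the vertices. To *split* two units at $u$ and $v$ is to remove them and add one edge $(u,v)$.

The first lemma is a variant of the bounds on non-admissible partners due to Bang-Jensen and Jordán [1] and to Lau and Yung [8]. The Appendix proves it in the form that we need.

**Lemma 9** *Let $H$ be connected and $w(V)\ge K+2$. For any given unit of $w$, there are at most $4K$ other units with which it cannot be split safely.*

The second lemma lets us replace one edge by two edges that end at other vertices.

**Lemma 10** *Let $J$ be a connected multigraph, and let $r\le K$ be an integer demand that is met by $J+(u,v)$. Then there is a preorder $\preceq$ on $V$ such that*

(a) *every set of pairwise incomparable vertices has size at most $2K$;*

(b) *if $b\preceq a$, then $J+(u,a)+(v,b)$ meets $r$.*

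**Proof:** Let $p$ be the deficiency function of $J$ and $r$. Every set with $p(X)>0$ separates $u$ and $v$ and has $p(X)=1$. Let $\mathcal F$ consist of those sets of this kind that contain $u$. For $X,Y\in\mathcal F$, neither $X-Y$ nor $Y-X$ separates $u$ and $v$, so (2) fails. Hence (1) holds, and $\mathcal F$ is closed under union and intersection.

Define $b\preceq a$ if every member of $\mathcal F$ containing $a$ also contains $b$. Let $b\preceq a$ and $X\in\mathcal F$. If $a\notin X$, then $(u,a)$ crosses $X$. Otherwise $b\in X$, and $(v,b)$ crosses $X$. This proves (b).

For (a), let $a_1,\ldots,a_q$ be pairwise incomparable, with $q\ge2$. Then each $a_i$ lies in some member of $\mathcal F$, and the smallest such member $X_i$ contains no other $a_j$. Put
$$X_0=\bigcup_{i<j}(X_i\cap X_j),\qquad C_i=X_i-X_0.$$
The sets $C_i$ are nonempty and disjoint, and none contains $v$. Since $J$ is connected, at least $q$ edges leave at least one of them.

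For every $I\subseteq\{1,\ldots,q\}$, the set $X_0\cup\bigcup_{i\in I}C_i$ belongs to $\mathcal F$, so its cut has size at most $K-1$. For a uniformly random $I$, each of the above edges crosses this cut with probability $1/2$. Therefore $q/2\le K-1$. □

**Lemma 11** *If $H$ is connected and all data are integer, then an integer round of size $P=8K^2+6K$ exists.*

**Proof:** We use Mader's theorem [9] (see [6]): if a vertex $s$ of a connected multigraph has even degree and is incident to no cut edge, then its edges can be split off in pairs without decreasing the local edge-connectivity between any two other vertices.

This applies to $H\oplus w$, because $H$ is connected and $P\geq 2$ is even. It pairs the units of $w$ into $P/2$ *provisional* edges whose addition makes $H$ meet $\kappa(H,w)$.

Starting from $z=0$, we remove the provisional edges one by one and maintain two properties:

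- $z$ is a safe splitting of $(H,w+y)$;
- $H+z$, together with the remaining provisional edges, meets $\kappa(H,w)$.

Each step will use the two units of one provisional edge and two units of $y$. Hence at least $P+2$ units of $y$ are unused before each step, and the current star always has at least $P\ge K+2$ units.

Let $(u,v)$ be the next provisional edge. Let $J$ consist of $H+z$ and the other remaining provisional edges. Take the preorder of Lemma 10 for $J$ and $\kappa(H,w)$, and order the units according to their vertices.

By Lemma 9, at least $P+2-4K>2K(4K+1)$ unused units of $y$ can each be split safely with $u$. By Lemma 10(a) and Dilworth's theorem, $4K+2$ of them are pairwise comparable. Let $a$ be a greatest of these, and split $u$ with $a$.

Now apply Lemma 9 to the resulting graph and star. At least one of the other $4K+1$ units, say $b$, can be split safely with $v$, and we split this pair. Since $b\preceq a$, Lemma 10(b) shows that the provisional edge $(u,v)$ is no longer needed. Both properties are preserved.

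After $P/2$ steps, no provisional edge remains and $|z|=P$. □

**Proof of Theorem 3:** The upper bound follows from Lemmas 6 and 11, since every $H\ge G$ is connected.

For the lower bound, let $G$ be edgeless on $v_1,\ldots,v_n$. For $t=2,\ldots,n$, let $r_t$ be 2 on the pairs of $\{v_1,\ldots,v_t\}$ and 0 elsewhere. The integer optimum is $t$, attained by a cycle. Suppose that an integer plan has $|x_t|\le t+e$ for all $t$, where $e\ge0$ is an integer.

Let $C_t$ be the vertex set of the 2-edge-connected component of $x_t$ containing $v_1,\ldots,v_t$, and put $g_t=x_t[C_t]-|C_t|$. A 2-edge-connected multigraph on two or more vertices has at least as many edges as vertices. Hence
$$t\le|C_t|\le t+e,\qquad 0\le g_t\le e.$$
Thus, for $t'=t+e+1\le n$, the set $C_{t'}$ properly contains $C_t$. Contracting $C_t$ in the subgraph of $x_{t'}$ induced by $C_{t'}$ leaves a 2-edge-connected multigraph on $|C_{t'}-C_t|+1$ vertices. Counting its edges gives $g_{t'}\ge g_t+1$.

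It follows that $\lfloor(n-2)/(e+1)\rfloor\le e$, and so $(e+1)^2\ge n-1$. □

## 5 Concluding Remarks

We have determined the worst factor lost by nested real-weighted augmentations under arbitrary growing demands, and the order $\Theta(K)$ of the worst additive loss. For rational data, a real plan with the least factor or the least additive error can be found in polynomial time. It is the solution of a linear program with one flow for each pair and each stage. The construction for Theorem 3 needs only minimum cut computations and longest chains in preorders, and runs in time polynomial in the input size and $K$.

The proof of Theorem 1(i) uses the instance only through the inequalities $p_1\le\cdots\le p_T$ between deficiency functions. It therefore remains valid when the edges of $G$ also lose weight from stage to stage. The additive bounds do use the fact that $G$ is fixed, through Lemma 5.

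For integer plans on connected graphs, the worst error is $\Omega(K)$, by the scaled triangle, and $O(K^2)$. We do not know its exact order. The square comes from multiplying the bounds of Lemmas 9 and 10.

## Appendix: Proof of Lemma 9

We follow the dangerous-set method of [1, 6, 8]. Let the given unit be at $u$, and put $\sigma(X)=f(X)-\rho(X)\ge0$. A set containing $u$ is called *dangerous* if $\sigma(X)\le1$, and *critical* if $\sigma(X)=0$. Splitting $u$ with a unit at $a$ lowers $f$ by 2 on the sets containing both $u$ and $a$, and changes nothing else. It thus suffices to show that the union of the dangerous sets contains at most $4K$ units.

The set $V$ is not dangerous, since $w(V)\ge K+2$. Hence every dangerous set $X$ has $d_H(X)\ge1$ and $w(X)\le K$.

Call $v\in X$ a *peak* of $X$ if $\rho(v)=\rho(X)$. Let $X$ and $Y$ contain $u$. If $X\cap Y$ contains a peak of $X$ or of $Y$, then submodularity gives
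$$\sigma(X\cap Y)+\sigma(X\cup Y)\le\sigma(X)+\sigma(Y).\tag{6}$$
Otherwise $\rho(X-Y)=\rho(X)$ and $\rho(Y-X)=\rho(Y)$. The cut inequality
$$f(X)+f(Y)\ge f(X-Y)+f(Y-X)+2w(X\cap Y)$$
then gives $\sigma(X)+\sigma(Y)\ge2$.

Consequently, $\sigma(X\cup Y)\le\sigma(X)$ whenever $X$ is dangerous and $Y$ is critical. So the union $Z$ of all critical sets is empty or critical, and it lies in every maximal dangerous set.

Let $X$ and $Y$ be distinct maximal dangerous sets, and suppose that $Y$ contains a peak of $X$. Since $\sigma(X\cup Y)\ge2$, inequality (6) shows that $X\cap Y$ is critical. Hence
$$X\cap Y=Z\ne\emptyset\quad\text{and}\quad\rho(X)=\rho(Z).\tag{7}$$
Call a maximal dangerous set $X$ *low* if $Z\ne\emptyset$ and $\rho(X)=\rho(Z)$, and *high* otherwise.

*High sets.* Suppose that $X_1,X_2,X_3$ are distinct high sets. Let $I$ be their intersection, and let $X_i^\circ$ be the part of $X_i$ outside the other two. By (7), $X_i^\circ$ contains the peaks of $X_i$. Checking each edge shows that
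$$\sum_i f(X_i)\ge\sum_i f(X_i^\circ)+f(I)+2w(I).$$
We have $w(I)\ge1$ because $u\in I$, and $f(I)\ge2$ because $H$ is connected. Hence $\sum_i\sigma(X_i)\ge4$, a contradiction. There are therefore at most two high sets, and they contain at most $2K$ units in all.

*Low sets.* A low set has a peak in $Z$, so by (7) any two low sets meet exactly in $Z$. Let $Z\cup Y$ be low, where $Y$ is nonempty and disjoint from $Z$. Write $d_H(Z,Y)$ for the number of edges between $Z$ and $Y$. The inequality $f(Z\cup Y)\le f(Z)+1$ reads
$$w(Y)+d_H(Y)\le2d_H(Z,Y)+1.$$
Since $d_H(Y)\ge1$, we get $w(Y)\le2d_H(Z,Y)$. The low sets therefore contain at most $w(Z)+2d_H(Z)\le2f(Z)\le2K$ units in all. □
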